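# A short proof of the balancing principle for the covariance of a two-dimensional Lévy process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papagiannouli proposed a Lepskiĭ-type choice of the frequency in the spectral estimator of the covariance of a Lévy process, and bounded the resulting error by five times the balanced error. We give an elementary proof of this bound, with the same constant, for every grid of frequencies. The only concentration result used is Hoeffding's inequality. No moments, no monotonicity of the stochastic error and no oracle start are required. The original statement needs two corrections, to its confidence level and to the direction of the comparisons in its rule. We show by counterexamples that both are necessary.

## 1. Introduction

When a Lévy process is observed at discrete times, its small jumps obscure the covariance of its Brownian part. The characteristic function separates the two. Let $X=(X^{(1)},X^{(2)})$ be a Lévy process with triplet $(b,C,F)$, and suppose that we observe the increments $\Delta_j=X_{j/n}-X_{(j-1)/n}$, $j=1,\dots,n$, where $n\ge2$. Write $\phi_\pm(U)$ for the characteristic function of $\Delta_1$ at $(U,\pm U)$. The Lévy–Khintchine formula gives
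$$
-n\log|\phi_\pm(U)|=\frac{U^2}{2}\big(C^{11}+C^{22}\pm2C^{12}\big)+\int\big(1-\cos(U(x_1\pm x_2))\big)F(dx).\tag{1.1}
$$
Subtracting these two identities isolates $C^{12}$, up to a jump term whose influence fades as $U$ grows.

Jacod and Reiß (2014) used the spectral approach to estimate the volatility. Papagiannouli (2020a) extended it to $C^{12}$ and determined the minimax rates. The best frequency depends on the unknown activity of the co-jumps. Papagiannouli (2020b), cited below as [P], therefore selects it by the method of Lepskiĭ (1991), in the balancing form of De Vito et al. (2010). The main result, [P, Theorem 5.2], states that with high probability
$$
|\widehat C^{12}_n(\widehat U)-C^{12}|\le5\,\tilde s_n(U_{bal}).\tag{1.2}
$$
Here $\widehat U$ is the selected frequency, $\tilde s_n$ is an observable bound for the stochastic error, and $U_{bal}$ is a grid point at which $\tilde s_n$ equals the bound for the bias.

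The argument in [P], the only one known to us, has three stages. It controls the empirical characteristic function by bracketing entropy and Talagrand's inequality, assuming more than two moments. It then compares the reciprocals of the truncated empirical and the true characteristic functions. Finally, it constructs an oracle start, beyond which the stochastic error bound is meant to increase.

We replace these stages by three observations.

1. High-frequency increments are small, so the empirical characteristic function hardly moves between consecutive integers. A union bound over the integers suffices.
2. Expanding the logarithm around the *empirical* characteristic function gives the observable bound directly.
3. Lepskiĭ's argument needs no monotonicity of $\tilde s_n$ if one compares with the *last* frequency at which $\tilde s_n$ is below the target level.

**Corrections to the statement.** Read literally, [P, Theorem 5.2] is false, and we prove it with two amendments.

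- The printed failure probability is $a(n)=\exp(-2n(c+1)^2)$ with $c\in(0,1]$. No estimator achieves this (Proposition 6.1). The deviation bound on which the original argument rests, [P, Lemma 2.6], gives $O(n^{-p})$. We obtain $n^{-p}$, and a bound smaller than every power of $n$ on the frequency range used in [P].
- The rule [P, (5.9)] compares a frequency with the smaller ones, and then (1.2) fails (Proposition 6.2). We compare it with the larger ones. This is the direction used in [P, Definition 3.6] and in the inequality [P, (5.10)] from which the original proof starts.

The rest of the statement is kept or strengthened. In particular, (1.2) becomes a special case of an oracle inequality that holds for all grids simultaneously.

Section 2 states the deviation bound for the characteristic function. Section 3 treats the bias and the stopping rule, and Section 4 the stochastic error. Section 5 contains the theorem and the resulting rates. The counterexamples, which play no part in the proof, are in Section 6. The deviation bound is proved in Section 7.

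## 2. Estimating the characteristic function

The empirical versions of $\phi_\pm$ are
$$
\widehat\phi_\pm(U)=\frac1n\sum_{j=1}^n\exp\big(iU(\Delta_j^{(1)}\pm\Delta_j^{(2)})\big).
$$
As in [P], we measure their deviations with the weight of Neumann and Reiß (2009).

**Definition 2.1.** For $\delta,\kappa>0$ and $U\ge0$, put
$$
w(U)=(\log(e+U))^{-1/2-\delta},\qquad \varepsilon(U)=\frac{\kappa}{4w(U)}\sqrt{\frac{\log n}{n}},\qquad p=\Big(\frac{\kappa}{32}\Big)^2 .
$$
For an integer $N\ge1$, let $\mathcal E_N$ be the event that $|\widehat\phi_\pm(U)-\phi_\pm(U)|\le\varepsilon(U)$ for both signs and all real $U\ge N$.

The following quantities are finite for every Lévy process:
$$
\Lambda=|b|+\operatorname{tr}C+\int(1\wedge|x|^2)F(dx),\qquad A=2+3\Lambda .
$$

**Lemma 2.2.** *If $p\log n\ge A^2$, then $\mathbb P(\mathcal E_N^c)\le n^{-p/w(N)^2}\le n^{-p}$.*

In particular, $\mathbb P(\mathcal E_N^c)\le e^{A^2}n^{-p}$ for all $n$, since this bound exceeds one when $p\log n<A^2$.

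### 2.1. Truncation

Frequencies at which the empirical characteristic function falls to the noise level are cut off, following Neumann (1997). We use the threshold of [P, Definition 2.8]. Logarithmic thresholds of this kind go back to Kappus (2014).

**Definition 2.3.** Let $m(U)=|\widehat\phi_+(U)|\wedge|\widehat\phi_-(U)|$. The set of *retained frequencies* is
$$
\mathcal R=\{U\ge1:\ m(U)\ge2\varepsilon(U)\}.
$$

This set is compact, because $m$ and $\varepsilon$ are continuous, $m\le1$, and $\varepsilon(U)\to\infty$.

## 3. Adaptive parameter estimation

### 3.1. Statistical model

**Definition 3.1.** The class $\mathcal L^r_M$ consists of the Lévy processes with
$$
\|C\|_\infty+\int\big(1\wedge|x_1x_2|^{r/2}\big)F(dx)<M,
$$
where $\|C\|_\infty=\max_i|C^{i1}+C^{i2}|$.

We take $r\in[1,2]$, which includes the range $(1,2]$ of [P, Section 5]. The classes grow with $r$, so processes with a smaller index are covered by $r=1$.

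For $U\in\mathcal R$, the spectral estimator is
$$
\widehat C^{12}_n(U)=\frac{n}{2U^2}\log\frac{|\widehat\phi_-(U)|}{|\widehat\phi_+(U)|}.
$$
Its error is $\widehat C^{12}_n(U)-C^{12}=D(U)+H_n(U)$, where
$$
D(U)=\frac{n}{2U^2}\log\frac{|\phi_-(U)|}{|\phi_+(U)|}-C^{12},\qquad
H_n(U)=\frac{n}{2U^2}\left(\log\frac{|\phi_+(U)|}{|\widehat\phi_+(U)|}-\log\frac{|\phi_-(U)|}{|\widehat\phi_-(U)|}\right).
$$
The bias bound of [P, (5.2)] is the non-increasing function
$$
d(U)=2^{r/2}M\,U^{r-2}.
$$
The next lemma, a variant of Papagiannouli (2020a, Lemma 6.2), shows that this bound leaves some room.

**Lemma 3.2.** *If $X\in\mathcal L^r_M$ and $U\ge1$, then $|D(U)|\le MU^{r-2}\le d(U)/\sqrt2$.*

*Proof.* By (1.1) and the identity $\cos(y-z)-\cos(y+z)=2\sin y\sin z$,
$$
D(U)=U^{-2}\int\sin(Ux_1)\sin(Ux_2)\,F(dx).\tag{3.1}
$$
The modulus of the integrand is at most $1\wedge U^2|x_1x_2|\le U^r(1\wedge|x_1x_2|^{r/2})$. This gives the first inequality, and the second holds because $r\ge1$. ∎

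### 3.2. Lepskiĭ's stopping rule

This subsection is deterministic. Let $\mathcal G\subset\mathbb R$ be nonempty and compact, for instance finite. Let $T$ and $s\ge0$ be continuous real functions on $\mathcal G$.

**Definition 3.3.** A point $U\in\mathcal G$ is *accepted* if
$$
|T(U)-T(V)|\le4s(V)\qquad\text{for all }V\in\mathcal G\text{ with }V>U.
$$
The rule selects the smallest accepted point $\widehat U$.

This point exists, since $\max\mathcal G$ is accepted and rejection is an open condition.

**Lemma 3.4.** *Let $\theta\in\mathbb R$ and let $d$ be non-increasing. If $|T-\theta|\le s\vee d$ on $\mathcal G$, then*
$$
|T(\widehat U)-\theta|\le5\,\big(s(U)\vee d(U)\big)\qquad\text{for every }U\in\mathcal G.
$$

*Proof.* Fix $U$ and put $t=s(U)\vee d(U)$. Let $U^*$ be the largest point of $\mathcal G$ with $s(U^*)\le t$. Then $U^*\ge U$, so $d(U^*)\le t$ and $|T(U^*)-\theta|\le t$.

Every $V>U^*$ in $\mathcal G$ satisfies $s(V)>t\ge d(V)$, and hence $|T(U^*)-T(V)|\le t+s(V)\le2s(V)$. Thus $U^*$ is accepted and $\widehat U\le U^*$. Since $\widehat U$ is accepted too,
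$$
|T(\widehat U)-\theta|\le|T(\widehat U)-T(U^*)|+t\le4s(U^*)+t\le5t.\qquad∎
$$

Apart from the choice of $U^*$, this is the classical argument of Lepskiĭ (1991); see also Birgé (2001) and Mathé (2006). Tucker and Lee (2021) relax the monotonicity requirements for an interval-intersection form of the method.

## 4. Analysis of the stochastic error

For a constant $C_0>0$ and $U\in\mathcal R$, the observable bound of [P, (4.4)] is
$$
\tilde s_n(U)=\frac{2C_0\sqrt{n\log n}}{U^2\,w(U)\,m(U)}=\frac{8C_0}{\kappa}\cdot\frac{n\,\varepsilon(U)}{U^2\,m(U)}.\tag{4.1}
$$
In [P, (5.1)] it is written with $|\widehat\phi_+|$ for $m$, the first diagonal being taken to give the smaller value. We keep the minimum, since by (1.1) the order can be reversed when $C^{12}<0$.

**Lemma 4.1.** *Let $C_0\ge\kappa$. On $\mathcal E_N$, we have $|H_n(U)|\le\tilde s_n(U)/4$ for all $U\in\mathcal R$ with $U\ge N$.*

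*Proof.* For either sign, $y=|\phi_\pm(U)|/|\widehat\phi_\pm(U)|-1$ satisfies $|y|\le\varepsilon(U)/m(U)\le1/2$. Hence $|\log(1+y)|\le2|y|$, and
$$
|H_n(U)|\le\frac{n}{2U^2}\cdot\frac{4\varepsilon(U)}{m(U)}=\frac{\kappa}{4C_0}\,\tilde s_n(U).\qquad∎
$$

The usual expansion is around the true characteristic function, as in [P, Lemma 4.1] or Belomestny et al. (2019, Section 2). It leaves an unknown denominator, which must then be bounded or estimated.

## 5. Balancing principle

Let $\mathcal U$ be a closed set of candidate frequencies. It may be a finite grid or an interval, and it may depend on the data. Define $\widehat U$ by Definition 3.3 with
$$
\mathcal G=\mathcal U\cap\mathcal R,\qquad T=\widehat C^{12}_n,\qquad s=\tilde s_n .
$$
The rule uses none of $r$, $M$ and $A$. A *balancing point* is a frequency $U_{bal}\in\mathcal R$ with $\tilde s_n(U_{bal})=d(U_{bal})$.

**Theorem 5.1.** *Let $X\in\mathcal L^r_M$ with $r\in[1,2]$, let $C_0\ge\kappa$, and let $p\log n\ge A^2$. On $\mathcal E_N$, hence with probability at least $1-n^{-p/w(N)^2}$, the following holds for every closed $\mathcal U\subset[N,\infty)$ with $\mathcal G\ne\emptyset$:*
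$$
|\widehat C^{12}_n(\widehat U)-C^{12}|\le5\min_{U\in\mathcal G}\big(\tilde s_n(U)\vee d(U)\big).\tag{5.1}
$$
*In particular, for every balancing point $U_{bal}\in\mathcal U$,*
$$
|\widehat C^{12}_n(\widehat U)-C^{12}|\le5\,\tilde s_n(U_{bal}).
$$

*Proof.* On $\mathcal E_N$, Lemmas 3.2 and 4.1 give, for all $U\in\mathcal G$,
$$
|\widehat C^{12}_n(U)-C^{12}|\le\tfrac14\tilde s_n(U)+\tfrac1{\sqrt2}d(U)\le\tilde s_n(U)\vee d(U).
$$
Lemma 3.4 yields (5.1), and Lemma 2.2 bounds the probability. ∎

**Remark 5.2 (the setting of [P]).** There the grid lies in $[U^{oracle}_{start},U_{end}]$, where $U^{oracle}_{start}=\inf\{U>0:|\phi_+(U)|\le1/2\}$. From (1.1) and $1-\cos y\le2\wedge(y^2/2)$ we get
$$
|\phi_\pm(U)|\ge\exp\big(-A(1\vee U^2)/n\big).\tag{5.2}
$$
Thus $U^{oracle}_{start}\ge\sqrt{n\log2/A}$ for $n\ge2A$, and we may take $N$ to be the integer part of this lower bound. For fixed $\kappa$ and large $n$, the failure probability is then at most $\exp(-c'(\log n)^{2+2\delta})$ with some $c'>0$.

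Intersecting with $\mathcal R$ loses nothing in that setting. In [P], the bound (4.1) is extended outside $\mathcal R$ by replacing $m$ with $2\varepsilon$. The extension is at most $4C_0n/(\kappa U^2)$, with equality outside $\mathcal R$. So its value at a point outside $\mathcal R$ exceeds all its later values. The original argument takes $\tilde s_n$ to be increasing on $[U^{oracle}_{start},U_{end}]$, and this forces the whole interval into the closed set $\mathcal R$.

The oracle inequality also gives the rates, even for grids that contain no balancing point.

**Corollary 5.3.** *Let $X\in\mathcal L^r_M$ with $1\le r<2$, and fix $\delta$, $C_0\ge\kappa$ and $B\ge1$. Suppose that the closed set $\mathcal U\subset[N,\infty)$ meets $[U,2U]$ whenever $B\sqrt n\le U\le\sqrt{n\log n}$. Then, for large $n$ and on $\mathcal E_N$,*
$$
|\widehat C^{12}_n(\widehat U)-C^{12}|=\begin{cases}O\big((n\log n)^{(r-2)/2}\big),&r>1,\\ O\big(n^{-1/2}(\log n)^{1+\delta}\big),&r=1.\end{cases}
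$$
*The constants are deterministic and depend on the process only through $r$, $M$ and $A$.*

*Proof.* Let $r>1$, and put $\gamma=(r-1)/4$ and $V_n=\sqrt{\gamma n\log n/A}$. Consider $U\in[\sqrt n,V_n]$ with $U\ge N$. By (5.2), $|\phi_\pm(U)|\ge n^{-\gamma}$, whereas $\varepsilon(U)=O(n^{-1/2}(\log n)^{1+\delta})$. So for large $n$ we have $m(U)\ge n^{-\gamma}/2>2\varepsilon(U)$ on $\mathcal E_N$. Therefore $U\in\mathcal R$ and
$$
\tilde s_n(U)=O\big(n^{\gamma-1/2}(\log n)^{1+\delta}\big)<d(V_n)\le d(U),\tag{5.3}
$$
because $d(V_n)\asymp(n\log n)^{(r-2)/2}$ and $\gamma<(r-1)/2$. Now apply (5.1) at a point of $\mathcal U\cap[V_n/2,V_n]$.

For $r=1$, use a point of $\mathcal U\cap[B\sqrt n,2B\sqrt n]$. There $|\phi_\pm|\ge e^{-4AB^2}$, so the point is retained, $\tilde s_n=O(n^{-1/2}(\log n)^{1+\delta})$ and $d=O(n^{-1/2})$. ∎

For $r>1$ this is the minimax rate of Papagiannouli (2020a), without logarithmic loss.

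## 6. Discussion

In this section $1<r<2$ and $M=3$, the constants $\delta,\kappa,C_0>0$ are fixed unless stated otherwise, and $n$ is large. All processes considered have $C^{11}=C^{22}=1$ and $C^{12}\ge0$. Then $|\phi_+(U)|\le e^{-U^2/n}$, so the oracle start is below $\sqrt n$. We use only frequencies $U\ge\sqrt n$.

*Comments on the balancing point.* A balancing point exists on $\mathcal E_1$. Indeed, at $\sqrt n$ we have $m>2\varepsilon$ and $\tilde s_n<d$ by the derivation of (5.3), which does not use $C_0\ge\kappa$. At $\sqrt{n\log n}$ we have $m\le n^{-1}+\varepsilon\le2\varepsilon$. At the first point in between where $m=2\varepsilon$,
$$
\tilde s_n(U)=\frac{4C_0n}{\kappa U^2}\ge\frac{4C_0}{\kappa\log n}>d(U),
$$
and the intermediate value theorem applies. By (5.3), every balancing point exceeds $V_n$. Hence, on $\mathcal E_1$,
$$
\tilde s_n(U_{bal})=d(U_{bal})=O\big((n\log n)^{(r-2)/2}\big).\tag{6.1}
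$$
The closed formula [P, (5.5)] describes a different point. It solves $d(U)=4C_0n/(\kappa U^2)$, the balance equation for the decreasing, truncated branch in Remark 5.2.

*Comments on the confidence level.* For $0\le\theta<1$, let $\mathbb P_\theta$ be the law of the observations of a Brownian motion with unit variances and covariance $\theta$. We use a standard two-point argument.

**Proposition 6.1.** *Let $T_n$ be any estimator. Under $\mathbb P_0$ or under $\mathbb P_{1/2}$, the following event has probability at least $\frac14(\frac34)^n>e^{-2n}\ge a(n)$: balancing points exist, and $|T_n-C^{12}|>5\tilde s_n(U_{bal})$ for all of them.*

*Proof.* After rotation and scaling, an increment has independent centred normal coordinates with variances $1\pm\theta$. A Gaussian integral shows that the likelihood ratio of each with respect to $N(0,1)$ has second moment $(1-\theta^2)^{-1/2}$. By the Cauchy–Schwarz inequality, every event $S$ satisfies
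$$
\mathbb P_0(S)\ge(1-\theta^2)^n\,\mathbb P_\theta(S)^2.\tag{6.2}
$$
Let $G$ be the event that a balancing point exists. Since $G\supset\mathcal E_1$, we have $\mathbb P_{1/2}(G)\ge3/4$. Every balancing point satisfies $5\tilde s_n(U_{bal})\le5d(\sqrt n)<1/4$.

Put $S=G\cap\{T_n\ge1/4\}$. The bound fails on $S$ when $C^{12}=0$, and on $G\setminus S$ when $C^{12}=1/2$. Either $\mathbb P_{1/2}(G\setminus S)\ge1/4$, or $\mathbb P_{1/2}(S)\ge1/2$ and (6.2) gives $\mathbb P_0(S)\ge\frac14(\frac34)^n$. ∎

Theorem 5.1 does reach stretched exponential confidence, because it allows $\kappa$ to depend on $n$. Take $C_0=\kappa=n^\beta$ with $0<2\beta<r-1$. The failure probability is then at most $\exp(-n^{2\beta}/1024)$. The proof of Corollary 5.3 gives the same rate with $\gamma=(r-1-2\beta)/4$, since $\varepsilon$ and $\tilde s_n$ gain a factor $n^\beta$ and $\beta+\gamma<(r-1)/2$.

The exponent $r-1$ cannot be exceeded. Apply (6.2) to $S=\{T_n\ge\theta/2\}$, with $\theta$ any fixed multiple of $(n\log n)^{(r-2)/2}$. It follows that every estimator errs by at least $\theta/2$, under $\mathbb P_0$ or $\mathbb P_\theta$, with probability at least $\frac14(1-\theta^2)^n\ge\exp(-n^{r-1})$.

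*Comments on the direction of the rule.* As printed, [P, (5.9)] selects the largest grid point whose estimate is within $4w(V)^2\tilde s_n(V)$ of the estimate at each smaller grid point $V$. The factor $w^2\le1$ appears to be a misprint. With or without it, on a grid starting at $\sqrt n$ the output $T_n$ satisfies
$$
|T_n-\widehat C^{12}_n(\sqrt n)|\le4\tilde s_n(\sqrt n).\tag{6.3}
$$
It therefore inherits the bias of the lowest frequency.

**Proposition 6.2.** *There are a process in $\mathcal L^r_3$ and a sequence $n_k\to\infty$ along which $|T_n-C^{12}|/\tilde s_n(U_{bal})\to\infty$ in probability, for every estimator satisfying (6.3).*

*Proof.* Take $n_k=2^{2^{k^2}}$, $b=0$ and $C=I$. Let $F$ put mass $2^{-k}n_k^{r/2}$ at $(n_k^{-1/2},n_k^{-1/2})$ for each $k\ge1$. This is a Lévy measure, and the integral in Definition 3.1 equals one.

Let $n=n_k$. The integrand in (3.1) is nonnegative, so $D(\sqrt n)\ge2^{-k}\sin^2(1)\,n^{(r-2)/2}$. On $\mathcal E_1$, both $H_n(\sqrt n)$ and $\tilde s_n(\sqrt n)$ are $O(n^{-1/2}(\log n)^{1+\delta})$, by (5.2) and the proof of Lemma 4.1. Thus (6.3) gives
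$$
\frac{|T_n-C^{12}|}{(n\log n)^{(r-2)/2}}\ge2^{-k}\sin^2(1)\,(\log n_k)^{1-r/2}-o(1)\longrightarrow\infty .
$$
The claim follows from (6.1) and $\mathbb P(\mathcal E_1)\to1$. ∎

## 7. Proof for Section 2

**Proof of Lemma 2.2.** Put $Z_j=2\wedge(\sqrt2\,|\Delta_j|)$ and $\bar Z=n^{-1}\sum_jZ_j$. Since $|e^{iy}-e^{iz}|\le2\wedge|y-z|$, for an integer $k$ and $U\in[k,k+1]$ we have
$$
|\widehat\phi_\pm(U)-\phi_\pm(U)|\le|\widehat\phi_\pm(k)-\phi_\pm(k)|+\bar Z+\mathbb EZ_1.\tag{7.1}
$$

By the Lévy–Itô decomposition (Sato, 1999, Chapter 4), $\Delta_1=b/n+Q+J$. The term $Q$ collects the Brownian part and the compensated jumps of size at most one, so
$$
\mathbb E|Q|^2=\frac1n\Big(\operatorname{tr}C+\int_{|x|\le1}|x|^2F(dx)\Big)\le\frac\Lambda n.
$$
The term $J$ is the sum of the larger jumps, so $\mathbb P(J\ne0)\le F(|x|>1)/n$. Hence
$$
\mathbb EZ_1\le\frac{\sqrt2\,|b|}{n}+\sqrt2\,\mathbb E|Q|+2\,\mathbb P(J\ne0)\le\frac{2\Lambda}{n}+\sqrt{\frac{2\Lambda}{n}}\le\frac{A}{\sqrt n}.
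$$
Set
$$
t_k=\frac{\varepsilon(k)}4=\frac{2}{w(k)}\sqrt{\frac{p\log n}{n}} .
$$
The hypothesis $p\log n\ge A^2$ gives $2\,\mathbb EZ_1\le t_k$.

For each $k\ge N$, consider five sample means: $\bar Z$, and the real and imaginary parts of $\widehat\phi_+(k)$ and $\widehat\phi_-(k)$. If each is within $t_k$ of its expectation, the right side of (7.1) is at most
$$
\sqrt2\,t_k+t_k+2\,\mathbb EZ_1\le4t_k=\varepsilon(k)\le\varepsilon(U).
$$
By Lemma A.1, each mean deviates by more than $t_k$ with probability at most $2e^{-nt_k^2/2}=2n^{-2p/w(k)^2}$. The sequence $w(k)^{-2}$ is increasing and at least $\log(e+k)$, and $p\log n\ge4$. Therefore
$$
\mathbb P(\mathcal E_N^c)\le10\sum_{k\ge N}n^{-2p/w(k)^2}\le10\,n^{-p/w(N)^2}\sum_{k\ge1}(e+k)^{-4}\le\frac{10}{3e^3}\,n^{-p/w(N)^2}\le n^{-p/w(N)^2}.\qquad∎
$$

## Appendix A. Concentration inequality

**Lemma A.1** (Hoeffding, 1963, Theorem 2). *Let $\xi_1,\dots,\xi_n$ be i.i.d. real random variables with values in an interval of length $2$. Then, for $t>0$,*
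$$
\mathbb P\Big(\Big|\frac1n\sum_{j=1}^n\xi_j-\mathbb E\xi_1\Big|>t\Big)\le2e^{-nt^2/2}.
$$

## References

- Belomestny, D., Trabs, M. and Tsybakov, A. B. (2019). Sparse covariance matrix estimation in high-dimensional deconvolution. *Bernoulli* 25. arXiv:1710.10870.
- Birgé, L. (2001). An alternative point of view on Lepski's method. *IMS Lecture Notes Monogr. Ser.* 36, 113–133.
- De Vito, E., Pereverzyev, S. and Rosasco, L. (2010). Adaptive kernel methods using the balancing principle. *Found. Comput. Math.* 10, 455–479.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42, 1131–1144.
- Kappus, J. (2014). Adaptive nonparametric estimation for Lévy processes observed at low frequency. *Stochastic Process. Appl.* 124. arXiv:1308.6394.
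- Lepskiĭ, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.
- Mathé, P. (2006). The Lepskiĭ principle revisited. *Inverse Problems* 22, L11–L15.
- Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* 7, 307–330.
- Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 223–248.
- Papagiannouli, K. (2020a). Minimax rates for the covariance estimation of multi-dimensional Lévy processes with high-frequency data. *Electron. J. Stat.* 14, 3525–3562. arXiv:1903.06585.
- [P] Papagiannouli, K. (2020b). A Lepskiĭ-type stopping rule for the covariance estimation of multi-dimensional Lévy processes. arXiv:2011.12697. All numbering and comments refer to this version; we have not seen the later journal version.
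- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.
- Tucker, G. and Lee, J. (2021). Improved estimator selection for off-policy evaluation. *ICML Workshop on Reinforcement Learning Theory.*
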